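\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rt}{\mathrm{root}}

\title{The Probabilistic Profitable Tour Problem beyond trees:\\ a complexity dichotomy and approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Probabilistic Profitable Tour Problem (PPTP), a carrier commits to a set of customers before knowing which of them will request service, and maximizes expected revenue minus expected travel cost. The problem is known to be polynomial on lines and trees. We determine its complexity on every road network along whose roads customers may be placed. It is polynomial if no road lies on two cycles. On any other network it is strongly NP-hard, even if all probabilities equal $1/2$. In particular, it is hard on three parallel roads, where the deterministic problem is easy. We then give a deterministic polynomial time approximation scheme for graphs of bounded treewidth, with arbitrary lengths, prizes and probabilities. For fixed $\varepsilon>0$, it earns at least the profit that would be optimal if travel were $1+\varepsilon$ times more expensive. Hence it minimizes expected travel cost plus missed revenue within a factor $1+\varepsilon$. The latter guarantee extends to all planar graphs when the probabilities are bounded away from zero. Neither scheme can be made fully polynomial unless P${}={}$NP.
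\end{abstract}

\section{Introduction}

In routing problems with profits, the carrier chooses the customers as well as the route (see the survey by Feillet et al.\ \cite{FDG05}). The Profitable Tour Problem (PTP) asks for a tour maximizing collected prizes minus travel cost. Angelelli et al.\ \cite{ABST14} study it on lines, cycles and trees.

Equivalently, one may minimize the \emph{loss}, that is, travel cost plus missed prizes. In this form PTP has a $2$-approximation in every graph (Goemans and Williamson \cite{GW95}). It is solvable exactly on graphs of bounded treewidth and has a polynomial time approximation scheme (PTAS) on planar graphs (Bateni et al.\ \cite{BCEHKM11}).

Angelelli, Mansini and Rizzi \cite{AMR22} introduced the Probabilistic Profitable Tour Problem (PPTP). Customers are selected a priori, each then submits a request with a known probability, and a shortest tour serves the selected customers who did so. They solve the problem on a line and show that the optimal sets shrink as the unitary travel cost grows. In \cite{AMR25} they give an $O(n^2)$ algorithm for trees, and point out that the complexity remains open in many cases where PTP is polynomial. Related stochastic models include the probabilistic orienteering problem (Angelelli et al.\ \cite{AAFV17}), the choice of an arrival commitment (Schmidt et al.\ \cite{SGSF26}) and the online acceptance of random requests (MacRury et al.\ \cite{MMT26}). We know of no approximation scheme for PPTP beyond trees, and of no hardness result other than those inherited from PTP.

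The question raised by \cite{AMR22,AMR25} is which graph structures keep the problem tractable when customers become uncertain. We obtain three answers.
\begin{enumerate}
\item When customers may lie anywhere along the roads, PPTP is polynomial on cacti and strongly NP-hard on \emph{every} other network (Theorem \ref{thm:dichotomy}).
\item PPTP has a PTAS on graphs of bounded treewidth, with no restriction on the data (Theorem \ref{thm:tw}). This is our main contribution.
\item The loss has a PTAS on planar graphs if the probabilities are bounded below by a positive constant (Theorem \ref{thm:planar}).
\end{enumerate}

The obstacle in the second result is that a part of the graph interacts with the rest through a \emph{random} table of costs, whose distribution is too large to store. Moreover, unlikely customers may contribute at many distance scales at once. We postpone the decision on each customer until the dynamic program reaches that customer's own scale. Its randomness can then be averaged out after $O(\log\log n)$ further levels, and over so few levels a very coarse description of the distributions suffices.

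Several ingredients are borrowed. The polynomial half of the dichotomy combines facts due to Kalmanson \cite{K75}, Herer and Penn \cite{HP95} and Jaillet \cite{J88}. The use of a random sample as a backbone comes from the a priori TSP (Shmoys and Talwar \cite{ST08}), and the shifting of levels from Baker \cite{B94}. The passage to planar graphs follows the framework of Klein \cite{K06,K08} and Bateni et al.\ \cite{BCEHKM11}.

Section \ref{sec:def} defines the problem and gives two properties of expected tour lengths. Section \ref{sec:map} proves the dichotomy. Section \ref{sec:alg} presents and analyzes the approximation scheme, Section \ref{sec:planar} treats planar graphs, and Section \ref{sec:concl} lists open questions.

\section{Problem definition and main properties}\label{sec:def}

Let $H=(V,E)$ be a connected undirected graph with $n$ vertices, nonnegative edge lengths and shortest path distance $d$. There is a depot $v_0$ and a set $N\subseteq V\setminus\{v_0\}$ of customers. Coinciding locations are modeled by edges of length zero. Customer $i$ has a prize $p_i>0$ and belongs to the random set $X$ of \emph{present} customers with probability $\pi_i\in(0,1]$, independently of the others. All data are rational.

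For $A\subseteq V$, let $\tau(A)$ be the length of a shortest closed walk through $A\cup\{v_0\}$. The expected revenue, length and profit of $S\subseteq N$, at unitary cost $c\ge0$, are
\[
R(S)=\sum_{i\in S}\pi_ip_i,\qquad L(S)=\E\,\tau(S\cap X),\qquad G(S,c)=R(S)-cL(S).
\]
As in \cite{AMR22}, the problem is
\[
PPTP(N,c)=\max_{S\subseteq N}G(S,c).
\]
The \emph{loss} of $S$ is $R(N)-G(S,c)=cL(S)+R(N\setminus S)$.

\begin{proposition}\label{prop:nn}
Let $S\subseteq N$, $A=S\cap X$ and $r_i=\E\,d(i,(A\setminus\{i\})\cup\{v_0\})$. Then $\sum_{i\in S}\pi_ir_i\le L(S)$. If $\pi_i\ge\pi_0$ for all $i\in S$, then $\tau(S)\le3L(S)/\pi_0$.
\end{proposition}

\begin{proof}
In a shortest tour on $A$, each $i\in A$ is followed by a point of $(A\setminus\{i\})\cup\{v_0\}$. The event $i\in A$ is independent of that set, which gives the first claim. Adding round trips to the tour gives $\tau(S)\le L(S)+2\sum_{i\in S}r_i$, and the second claim follows.
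\end{proof}

\begin{proposition}\label{prop:anchors}
For all $S\subseteq N$ and $\beta\in(0,1]$ there is a set $F\subseteq S\cup\{v_0\}$ of \emph{anchors}, containing $v_0$, such that
\[
\E\,\tau(F\cup(S\cap X))\le(1+5\beta)L(S),\qquad
2\tau(F)+\sum_{i\in S}\pi_id(i,F)\le\frac{5L(S)}{\beta}.
\]
(Proof in the Appendix.)
\end{proposition}

\section{Dependency on the road map}\label{sec:map}

A \emph{road map} is a connected multigraph. An instance \emph{on} a map is one whose graph $H$ is a subdivision of the map, with arbitrary lengths and with the depot and customers at arbitrary vertices. Thus the line is the map with one edge. A map is a \emph{cactus} if each edge lies on at most one cycle. Subdivisions of cacti are outerplanar. Every other map contains a subdivision of the \emph{theta map}, which has two junctions joined by three roads.

\begin{proposition}\label{prop:outer}
If $H$ is outerplanar, every set optimal at cost $c'$ is contained in every set optimal at a cost $c<c'$. The function $PPTP(N,\cdot)$, with an optimal set for each linear piece, is computable in polynomial time. (Proof in the Appendix.)
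\end{proposition}

\begin{proposition}\label{prop:theta}
PPTP is strongly NP-hard on the theta map, even if $c=1$ and all probabilities are $1/2$. Unless P${}={}$NP, the loss has no fully polynomial approximation scheme on these instances.
\end{proposition}

\begin{proof}
We reduce from the NP-hard problem of finding the independence number $\alpha$ of a cubic graph with vertices $1,\dots,q$ and edges $1,\dots,m$. Put $r=\lceil\log_22q\rceil\le m$ and $\theta_e=4m+2e$. For the moment we also allow \emph{sure} customers, of probability $1$. All others have probability $1/2$.

The depot is a junction. The \emph{main road} consists of $q+1$ consecutive segments, with a sure customer at each segment end other than the depot. One segment has length $4m$ and is empty. The others correspond to the vertices. If vertex $j$ has edges $e<e'<e''$, its segment has length $\theta_{e''}$ and contains:
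\begin{itemize}
\item the \emph{optional} customer $j$, at offset $1$;
\item $r$ \emph{blockers}, at offsets $2m+1,\dots,2m+r$;
\item two further customers, at offsets $\theta_e$ and $\theta_{e'}$.
\end{itemize}
Let $l=O(q^2)$ be the length of the main road. The other two roads have length $6l$ and sure customers at offsets $2l$ and $4l$. Every non-optional customer has prize $9l$. This exceeds its round trip from the depot, so we need only consider sets containing all non-optional customers.

\emph{Tour length.} Let $g$ be the longest gap on the main road between consecutive points to be visited. A closed walk uses all edges of a road with the same parity. If the parity is even, it covers all gaps of that road but at most one at least twice. A side road thus costs at least $6l$ if odd and $8l$ if even. If both side roads are odd, the main road is even and costs at least $2(l-g)$. So the shortest tour has length $14l-2g$, which is clearly attainable.

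\emph{Expected length.} Let $\xi_j$ indicate that optional customer $j$ is selected and present. If a blocker of segment $j$ is present, all gaps in the segment are at most $4m$, and we set $Y_j=0$. Otherwise let $Y_j\in\{\theta_e,\theta_{e'},\theta_{e''}\}$ be the offset of the first present customer beyond the blockers. The longest gap of the segment is then $Y_j-\xi_j>4m$. The $Y_j$ are independent of each other and of the $\xi_j$.

If all $Y_j$ vanish, then $g=4m$. Otherwise $\max_jY_j=\theta_e$ for some edge $e=\{i,j\}$. Then $g=\theta_e-\xi_j$ if only $j$ attains the maximum, and $g=\theta_e-\xi_i\xi_j$ if both ends do. Hence, when the set of selected optional customers is $I$, the expected length is
\[
L_0+\sum_{j\in I}a_j+\sum_{e\subseteq I}b_e .
\]
Here $a_j$ is the probability that $j$ alone attains a positive maximum, and $2b_e$ is the probability that the maximum is $\theta_e$ and is attained twice. All coefficients are computable in polynomial time. Each $Y_j$ takes each of its positive values with probability at least $1/(16q)$, and is positive with probability at most $1/(2q)$. Therefore $b_e\ge2\rho$, where $\rho=1/(2048q^2)$.

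\emph{Prizes.} Let $p_j/2$ be $a_j+\rho$ rounded up to a multiple of $\rho/(4q)$. Also replace each sure customer by $O(\log q)$ coinciding customers of probability $1/2$ and prize $9l$. No tour is longer than $14l$, so this can be done while changing every expected length by at most $\rho/16$. For a computable constant $G_0$, the profit of $I$ is now
\[
G_0+\rho|I|-\sum_{e\subseteq I}b_e+\mathrm{err}(I),\qquad -\rho/16\le\mathrm{err}(I)\le5\rho/16 .
\]
The size of $I$ minus the number of edges inside $I$ is at most $\alpha$. So the optimum lies between $G_0+\rho\alpha-\rho/16$ and $G_0+\rho\alpha+5\rho/16$. All data are ratios of polynomially bounded integers, which proves strong NP-hardness.

If $I$ is within $\rho/2$ of the optimum, its size minus the number of edges inside it exceeds $\alpha-1$, and so equals $\alpha$. The optimal loss is at most $14l$. Hence a solution within a factor $1+\rho/(28l)$ of it also reveals $\alpha$.
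\end{proof}

The profit itself cannot be approximated within any factor on graphs of treewidth two, unless P${}={}$NP. To see this, take the instance above and a threshold $x<R(N)$. Join a new depot to the old one by an edge of length $R(N)$, and put at the old depot a sure customer of prize $2R(N)-x$. No set omitting this customer has positive profit. So the new optimum is positive exactly when the old one exceeds $x$.

\begin{theorem}\label{thm:dichotomy}
Consider any family of road maps. If all its members are cacti, PPTP on the family is solvable in polynomial time, for all values of $c$ at once. Otherwise it is strongly NP-hard, even if all probabilities are $1/2$.
\end{theorem}

\begin{proof}
The first case is Proposition \ref{prop:outer}. In the second, fix a member that is not a cactus. Lay the instance of Proposition \ref{prop:theta} on a subdivided theta inside it, and give every other edge length $15l$, so that no shortest tour uses it.
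\end{proof}

\section{Solution algorithm and computational complexity}\label{sec:alg}

In this section $H$ has treewidth at most $k$, and $k$ and $\varepsilon\in(0,1]$ are fixed. Let $\delta\le1/5$ be a small constant with $1/\delta$ integer, to be chosen at the end. The algorithm guesses a length scale $W>0$. We put
\[
\kappa=8k+10,\qquad h=\lceil\log_22n\rceil,\qquad \omega_j=W/2^j,\qquad t_j=\omega_j/\delta ,
\]
and $V_W=\{v\in V:d(v_0,v)\le4t_0\}$. For a node $\nu$ of depth $j$ in a rooted tree, $\omega_\nu$ and $t_\nu$ mean $\omega_j$ and $t_j$.

We will define \emph{plans}, each of which certifies an upper bound on $L(S)$ for some set $S$. We show first that the best plan can be found in polynomial time, and then that every set has a nearly exact plan.

\subsection*{Regions, tables and plans}

Fix a tree decomposition of $H$ of width at most $k$, with $O(n)$ bags and maximum degree three \cite{B96}. Take any subtree joined to the rest of the decomposition by at most two edges. The vertices other than $v_0$ that occur only in its bags form a \emph{region}. There are $O(n^2)$ regions, and $V\setminus\{v_0\}$ is one of them. We write $\partial C$ for the set of neighbors of $C$ outside $C$.

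\begin{proposition}\label{prop:regions}
Every region $C$ has $|\partial C|\le2k+3$. For any nonnegative vertex weights, $C$ can be partitioned into a set $B$ of at most $2k+2$ vertices and at most five pairwise nonadjacent regions, each of at most half the weight of $C$. (Proof in the Appendix.)
\end{proposition}

Pieces of tours are multigraphs on subsets of $V$. They may have isolated vertices, and may use any edge $uv$ at length $d(u,v)$. In a union, multiplicities add. The \emph{signature} of a multigraph consists of the partition of its vertices into components and the set of its odd-degree vertices. The \emph{sum} of signatures merges intersecting parts and takes the symmetric difference of the odd sets. The \emph{restriction} $\sigma|U$ deletes the vertices outside $U$. It is defined only if $U$ meets every part and contains every odd vertex.

A \emph{table} on $U$ assigns a value in $[0,\infty]$ to each signature with vertices in $U$. For $|U|\le\kappa$ it has at most $K$ entries, where $K$ depends only on $k$. Tables are combined by
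\[
\langle f_1,\dots,f_r\rangle_U(\sigma)=\min\Big\{\sum_sf_s(\sigma_s):\ \sigma_1|U+\dots+\sigma_r|U=\sigma\Big\}.
\]
We only compare tables having the same infinite entries, and $\|\cdot\|$ is the maximum norm over the remaining entries. In each argument, the combination is monotone, concave and $1$-Lipschitz.

A \emph{plan} consists of a set $S\subseteq N$ of selected customers and a rooted tree of depth at most $h$, with at most five children per node. Each node $\nu$ carries a region $C_\nu$ and sets $\emptyset\ne Z_\nu\subseteq U_\nu\subseteq V_W$ with $|U_\nu|\le\kappa$. Its \emph{domain} is
\[
D_\nu=\{i\in N\cap C_\nu:\ d(i,Z_\nu)\le t_\nu\}.
\]
We require that $v_0\in Z_\rt$, and that the domains of the children of each node $\nu$ be disjoint subsets of $D_\nu$. Node $\nu$ \emph{owns} the customers of $D_\nu$ that are in no child's domain. They are \emph{central} if they lie in $U_\nu$ and \emph{remote} otherwise. Customers outside $D_\rt$ are \emph{far}.

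A \emph{visit table} on $U_\nu$ with \emph{surcharge} $\varphi$ gives the value $d(u,v)+\varphi(u,v)$ to the signature of the single edge $uv$, or of the single vertex $u$ if $u=v$. Its other entries are infinite. For a customer $i$ owned by $\nu$, let
\[
\varphi_i(u,v)=\min\{d(u,i)+d(i,v)-d(u,v),\ 2d(i,Z_\nu)\}\qquad(u,v\in U_\nu).
\]
The \emph{type} of a remote customer $i$ is $\varphi_i$ rounded up to multiples of $\delta t_\nu$. There are at most $(2/\delta+1)^{\kappa^2}$ types at a node. Let $\hat\pi_i$ be $\pi_i$ rounded up to a multiple of $\delta^2/n$. Let $m_{\nu,\theta}$ be the sum of $\hat\pi_i$ over the selected remote customers of $\nu$ of type $\theta$. Our last requirement on a plan is that $m_\nu:=\sum_\theta m_{\nu,\theta}\le1$.

Node $\nu$ has the following \emph{local tables} on $U_\nu$.
\begin{itemize}
\item The \emph{wiring table} gives each signature covering $Z_\nu$ the least length of a multigraph with that signature. Its other entries are infinite.
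\item Each selected central customer $i$ has a visit table, with surcharge $\varphi_i$ with probability $\pi_i$ and $0$ otherwise.
\item One \emph{pooled} visit table has surcharge $\theta$ with probability $m_{\nu,\theta}$, for each type $\theta$, and $0$ with the remaining probability.
\end{itemize}
All surcharges are independent, and those of $\nu$ have norm at most $2t_\nu$. Let $f_\nu$ be the combination on $U_\nu$ of the local tables of $\nu$ and the tables $f_\mu$ of its children. For a table $f$, let $\val(f)$ be the entry of $\langle f\rangle_{\{v_0\}}$ at the single vertex $v_0$. The \emph{overhead} of the plan is
\[
\Omega=\sum_\nu t_\nu m_\nu^2+\sum_{i\in S\text{ far}}2\pi_id(v_0,i).
\]

A \emph{choice} picks, for each local table, a multigraph whose signature has a finite entry. It is \emph{valid} if all restrictions are defined when these signatures are combined up the tree and finally restricted to $\{v_0\}$. Thus $\val(f_\rt)$ is the least total entry of a valid choice.

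\begin{proposition}\label{prop:choice}
The union of a valid choice is connected and has even degrees. The converse holds if, for every vertex $v$, the nodes with $v\in U_\nu$ induce a connected subtree. (Proof in the Appendix.)
\end{proposition}

\begin{proposition}\label{prop:sound}
Every plan satisfies $L(S)\le\E\val(f_\rt)+\Omega$.
\end{proposition}

\begin{proof}
Couple the surcharges with $X$, independently at different nodes. A central customer's table has surcharge $\varphi_i$ when $i\in X$. If some selected remote customer of $\nu$ is present, the pooled surcharge is the type of the first one in a fixed order. This is possible because that type is $\theta$ with probability at most $m_{\nu,\theta}$.

A valid choice gives a closed walk containing all the sets $Z_\nu$. A surcharge of at least $\varphi_i(u,v)$ pays either for inserting $i$ between $u$ and $v$, or for a round trip from $Z_\nu$ to $i$. Serve the other present selected remote customers of $\nu$ by round trips, each of length at most $2t_\nu$. Their expected number is at most that of present pairs, hence at most $m_\nu^2/2$. Serve the far customers by round trips from $v_0$.
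\end{proof}

\subsection*{Sketches and the dynamic program}

We replace each $f_\nu$ by a \emph{sketch} $g_\nu=b_\nu+y_\nu$, where $b_\nu$ is a deterministic table and $y_\nu$ is a nonnegative random vector. Put
\[
\zeta=\frac{\delta}{h+1},\qquad \lambda=\Big\lceil\log_2\frac{K}{\delta\zeta^2}\Big\rceil,\qquad \ell=\frac\lambda\delta,\qquad \eta=\frac\delta\ell,\qquad \Lambda=\kappa5^\ell,
\]
\[
M=\Big(2+\Big\lfloor\log_{1+\eta}\frac{\Lambda}{\delta\zeta}\Big\rfloor\Big)^K,\qquad P=\Big\lceil\frac{M\Lambda}{\delta\zeta}\Big\rceil .
\]
Then $\ell=O(\log\log n)$, $M=O(\ell^{2K})$ and $P=2^{O(\ell)}$. Given an \emph{offset} $j_0\in\{0,\dots,\ell-1\}$, a node is \emph{averaging} if its depth is congruent to $j_0$ modulo $\ell$.

Sketches are computed from the leaves up. Let $g'_\nu$ combine the local tables of $\nu$ with the independent sketches $g_\mu$ of its children. Let $b'_\nu$ be the same combination with all surcharges of $\nu$ and all $y_\mu$ set to zero. The difference $y'_\nu=g'_\nu-b'_\nu$, taken on the finite entries, is nonnegative, and
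\begin{equation}\label{eq:lip}
\|y'_\nu\|\le\sum_{\varphi\text{ surcharge of }\nu}\|\varphi\|+\sum_{\mu\text{ child of }\nu}\|y_\mu\| .
\end{equation}
At an averaging node, $b_\nu$ is $\E g'_\nu$ rounded up to multiples of $\zeta\omega_\nu$, and $y_\nu=0$. At any other node we take three steps.
\begin{enumerate}
\item Round $b'_\nu$ up to multiples of $\zeta\omega_\nu$, obtaining $b_\nu$.
\item Round each positive entry of $y'_\nu$ up to the grid $\{\zeta\omega_\nu(1+\eta)^r:r=0,1,\dots\}$.
\item Round the probability of each resulting vector down to a multiple of $1/P$. Move the released probability to the entrywise maximum of these vectors, obtaining $y_\nu$.
\end{enumerate}

If $\|y_\mu\|\le st_\mu$ always holds for all children $\mu$, then \eqref{eq:lip} gives $\|y_\nu\|\le(4\kappa+5+5s)t_\nu$. The random part is reset to zero every $\ell$ levels, so always $\|y_\nu\|\le\Lambda t_\nu$. Hence $y_\nu$ takes values in a fixed set of at most $M$ vectors. Step 3 can be realized, with fresh randomness, as an entrywise increase of expected norm at most $(M/P)\Lambda t_\nu\le\zeta\omega_\nu$.

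The \emph{estimate} of a plan, for a given offset, is $\widetilde L=\E\val(g_\rt)+\Omega$.

\begin{proposition}\label{prop:dp}
Every plan satisfies $L(S)\le\widetilde L$. For given $W$ and $j_0$, a plan of finite estimate maximizing $R(S)-c\widetilde L$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Replace $g'_\nu$ by $g_\nu$ one node at a time, from the leaves up, combining tables exactly at the nodes not yet treated. Given the randomness outside the subtree of $\nu$, the value at the root is a monotone concave function of the table of $\nu$. So neither rounding up nor, by Jensen's inequality, averaging decreases its expectation. Proposition \ref{prop:sound} now gives $L(S)\le\widetilde L$.

A \emph{state} consists of the depth of a node, its sets $C_\nu,Z_\nu,U_\nu$, the table $b_\nu$ and the distribution of $y_\nu$. For a given depth and $U_\nu$, the number of distributions is at most
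\[
(P+1)^M=2^{O(\ell^{2K+1})}=n^{o(1)}.
\]
A plan has at most $5^{h+1}=n^{O(1)}$ nodes. As $U_\nu\subseteq V_W$, each node adds $O(\Lambda t_0)$ to the finite entries. These entries of $b_\nu$ are therefore multiples of $\zeta\omega_\nu$ bounded by $n^{O(1)}W$. So there are polynomially many states.

For each state, we store the maximum, over subtrees leading to it, of the revenue of the selected customers of $D_\nu$ minus $c\sum_\mu t_\mu m_\mu^2$, where $\mu$ runs over the subtree. A transition specifies the sets of $\nu$, at most five child states with admissible domains, the selected central customers and the numbers $m_{\nu,\theta}$. There are polynomially many transitions, and each determines the new sketch. For each type, the best set of remote customers with $\sum\hat\pi_i=m_{\nu,\theta}$ is found by a knapsack recursion with at most $n/\delta^2+1$ capacities. At the root, the state determines $\E\val(g_\rt)$, and a far customer is selected if $p_i>2c\,d(v_0,i)$.
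\end{proof}

\subsection*{Existence of an accurate plan}

Fix $S$ with $L(S)>0$, and write $A=S\cap X$. Take $F$ from Proposition \ref{prop:anchors} with $\beta=\varepsilon/10$, and suppose that
\begin{equation}\label{eq:W}
10L(S)/\beta\le W<20L(S)/\beta .
\end{equation}
Let $T$ be a shortest closed walk through $F$. Give each vertex $v$ a weight $w(v)$ equal to $W/(2n)$, plus the length of the edges of $T$ at $v$ (with multiplicity), plus $\pi_vd(v,F)$ if $v\in S$. Then $w(V)\le W$. Below, the constants in $O(\delta W)$ are absolute.

We build a tree in which $w(C_\nu)\le\omega_\nu$, starting from $C_\rt=V\setminus\{v_0\}$. If $w(C_\nu)\le\omega_\nu/2$, then $\nu$ has one child, with the same region, and $B_\nu=\emptyset$. Otherwise we split $C_\nu$ by Proposition \ref{prop:regions} into a set $B_\nu$ and regions, and create a child for each nonempty region. Nonempty regions weigh at least $W/(2n)$, so the depth is at most $h$. Fewer than $2^{j+1}$ nodes of depth $j$ are split. Hence there are at most $8\cdot2^j$ nodes of depth $j$, and
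\begin{equation}\label{eq:floor}
\sum_\nu\zeta\omega_\nu\le8\delta W .
\end{equation}
Any two of these regions are nested, or disjoint and nonadjacent.

Let $Q_\nu=B_\nu\cup\partial C_\nu$. The sets $B_\nu$ partition $V\setminus\{v_0\}$, and $\partial C_\mu\subseteq Q_\nu$ for each child $\mu$ of $\nu$. Both ends of an edge lie in $Q_\nu$ for the deepest $\nu$ such that $B_\nu$ contains one of them. So the $Q_\nu$ form a tree decomposition of $H$.

Take a shortest path forest with root set $F$, and let $z(v)$ be the root of the tree containing $v$. We set
\[
Z_\nu=z(Q_\nu),\qquad U_\nu=(Q_\nu\cup Z_\nu)\cap V_W .
\]
Anchors lie within distance $W$ of $v_0$, so $Z_\nu\subseteq U_\nu$. Also $|U_\nu|\le\kappa$ and $v_0\in Z_\rt$. An anchor lies in $U_\nu$ exactly when its tree in the forest meets $Q_\nu$. That tree is connected, so the subtree condition of Proposition \ref{prop:choice} holds.

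\begin{proposition}\label{prop:plan}
These data form a plan for $S$. Let $a_\nu$ be the sum of the expected norms of the surcharges of $\nu$, and let $m'_\nu$ be the sum of $\pi_i$ over its selected remote customers. Then
\begin{equation}\label{eq:mass}
m_\nu\le5\delta,\quad \sum_\nu t_\nu(m_\nu-m'_\nu)\le\delta W,\quad \sum_\nu t_\nu m_\nu\le5W,\quad \sum_\nu a_\nu\le12W .
\end{equation}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:Z}
d(v,Z_\nu)\le d(v,F)+2\omega_\nu\qquad(v\in C_\nu).
\end{equation}
If the tree of $z(v)$ meets $\partial C_\nu$, then $z(v)\in Z_\nu$. Otherwise $z(v)\in C_\nu$. Following $T$ from $z(v)$, we reach some $u\in\partial C_\nu$ within length $\omega_\nu$. Then $z(u)\in Z_\nu$ is within $\omega_\nu$ of $u$, which proves \eqref{eq:Z}.

If $i$ is in the domain of a child of $\nu$, then $d(i,Z_\nu)\le t_\nu/2+2\delta t_\nu\le t_\nu$. So the domains are nested as required. Customers that are not far lie within $t_0+W$ of $v_0$, and so belong to $V_W$.

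Let $i$ be owned by $\nu$. If $i\in B_\nu$, then $i$ is central and $d(i,Z_\nu)=d(i,F)$. Otherwise $i\in C_\mu\setminus D_\mu$ for a child $\mu$, which we call the \emph{shell} of $i$. The shell of a far customer is the root. By \eqref{eq:Z}, a customer with shell $\mu$ satisfies
\begin{equation}\label{eq:shell}
d(i,F)>t_\mu-2\omega_\mu\ge t_\mu/2 .
\end{equation}
In particular it is not an anchor, so an owned customer with a shell is remote.

Let $s_\nu$ be the sum of $\pi_id(i,F)$ over the selected customers owned by $\nu$. Then $s_\nu\le\omega_\nu$ and $\sum_\nu s_\nu\le W$. By \eqref{eq:shell}, $t_\nu m'_\nu\le4s_\nu$, so $m'_\nu\le4\delta$. Rounding the probabilities adds at most $\delta^2$ in total, and $\delta^2t_0=\delta W$. This gives the first three bounds, and $m_\nu\le1$. The last follows from $a_\nu\le2s_\nu+2t_\nu m_\nu$.
\end{proof}

The next proposition shows that little is lost by visiting a remote customer only from the boundary of its shell.

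\begin{proposition}\label{prop:route}
This plan satisfies $\E\val(f_\rt)+\Omega\le\E\,\tau(F\cup A)+O(\delta W)$.
\end{proposition}

\begin{proof}
Couple the central surcharges with $X$ as before. Call a remote customer $i\in A$ \emph{alone} if $A$ contains no other remote customer with the same owner. The \emph{ideal} pooled surcharge of $\nu$ is $\varphi_i$ if its remote customer $i$ is alone, and $0$ if there is no such customer. Couple the true surcharge so that it is the type of $i$ whenever $i$ is alone. The probability that someone is alone at $\nu$ is at least $m'_\nu-m'^2_\nu$. So the expected distance between the two surcharges is at most
\[
\delta t_\nu m'_\nu+2t_\nu(m_\nu-m'_\nu+m'^2_\nu).
\]
By \eqref{eq:mass}, these terms and the terms $t_\nu m_\nu^2$ of $\Omega$ add up to $O(\delta W)$. We may therefore use the ideal surcharges and keep only the far part of $\Omega$.

Fix $X$. The \emph{stops} are the points of $F\cup A$, except the remote customers that are not alone. Order them cyclically along a shortest tour, whose length is at most $\tau(F\cup A)$. For a remote or far customer $x$, let $C(x)$ be the region of its shell. For any other stop, let $C(x)=\emptyset$. We join consecutive stops $x,y$ by a \emph{leg}, a walk in $H$ containing a vertex outside $C(x)\cup C(y)$.
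\begin{itemize}
\item Suppose $y\notin C(x)$ and $x\notin C(y)$. Then the two sets are disjoint and nonadjacent. We take a shortest path. Its first vertex outside $C(x)$ is also outside $C(y)$.
\item Otherwise, up to symmetry, $y\in C(x)$ and $C(y)\subseteq C(x)$. Let $u$ be a vertex of $\partial C(x)$ nearest to $y$. We take shortest paths from $x$ to $u$ and from $u$ to $y$. The extra length is at most $2d(y,u)$, and we charge it to $x$.
\end{itemize}
In the second case, one can leave $C(x)$ by walking from $y$ to its nearest anchor and then along $T$. Thus
\[
d(y,u)\le e_x:=(\text{length of the edges of $T$ meeting }C(x))+\sum_{i\in(A\setminus\{x\})\cap C(x)}d(i,F).
\]
The variable $e_x$ is independent of the event $x\in A$. By \eqref{eq:shell}, $\E e_x\le w(C(x))\le2\delta d(x,F)$. Each stop is charged at most twice, so the expected extra length is at most $8\delta\sum_{x\in S}\pi_xd(x,F)\le8\delta W$.

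The \emph{passage} of a remote or far stop $x$ runs from the last vertex $u\notin C(x)$ on its incoming leg to the first vertex $v\notin C(x)$ on its outgoing leg. Both ends lie in $\partial C(x)$. By the property of the legs, passages do not overlap. If $x$ is far, then $u=v=v_0$. We delete the passage and save at least $2d(v_0,x)$, which in expectation pays for the far part of $\Omega$. If $x$ is remote, we replace the passage by the edge $uv$ (or the vertex $u$, if $u=v$). We choose this in the pooled table of its owner $\nu$, noting that $u,v\in Q_\nu$. The entry is at most $d(u,x)+d(x,v)$, hence at most the length of the passage.

All remaining vertices lie in $V_W$. Indeed, stops that are not far are within $t_0+W$ of $v_0$. A leg between two of them has length at most $4(t_0+W)$, since $d(y,u)\le d(y,v_0)$ in the second case above. So it stays within $3(t_0+W)\le4t_0$ of $v_0$. Of a leg with a far end, there remains only $v_0$ or part of a shortest path between $v_0$ and a stop that is not far.

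Assign each remaining edge of $H$ to the wiring multigraph of a node $\nu$ with both its ends in $U_\nu$. Add the vertices of $Z_\nu$ to each wiring multigraph. For a present selected central customer $i$, choose the single vertex $i$, at value $0$. In all other visit tables choose a single vertex of $Z_\nu$, again at value $0$. All these vertices lie on the remaining closed walk. So the union is connected with even degrees, and the choice is valid by Proposition \ref{prop:choice}.
\end{proof}

\begin{proposition}\label{prop:sketch}
For some offset, this plan satisfies $\E\val(g_\rt)\le\E\val(f_\rt)+O(\delta W)$.
\end{proposition}

\begin{proof}
Build $f_\nu$ and $g_\nu$ from the same surcharges, and let $\Delta_\nu=\E\|g_\nu-f_\nu\|$. It suffices to bound $\Delta_\rt$. With $\mu$ ranging over the children of $\nu$, we have $\|\E g'_\nu-\E f_\nu\|\le\E\|g'_\nu-f_\nu\|\le\sum_\mu\Delta_\mu$. Hence
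\begin{equation}\label{eq:err}
\Delta_\nu\le\sum_\mu\Delta_\mu+3\zeta\omega_\nu+
\begin{cases}
\E\|f_\nu-\E f_\nu\|&\text{if $\nu$ is averaging},\\
\eta\,\E\|y'_\nu\|&\text{otherwise}.
\end{cases}
\end{equation}
By \eqref{eq:floor}, the terms $3\zeta\omega_\nu$ add up to $O(\delta W)$. We sum the other two kinds of terms.

\emph{Rounding.} By \eqref{eq:lip},
\[
\E\|y'_\nu\|\le a_\nu+\sum_{\mu\text{ non-averaging child}}\big((1+\eta)\E\|y'_\mu\|+2\zeta\omega_\mu\big).
\]
When this is unrolled, each node contributes to at most $\ell$ non-averaging nodes, with a factor at most $(1+\eta)^\ell\le2$. The rounding terms therefore add up to at most $2\eta\ell\sum_\nu(a_\nu+2\zeta\omega_\nu)=O(\delta W)$.

\emph{Averaging.} Let $\nu$ be an averaging node of depth $j$. Its \emph{window} consists of the nodes of its subtree of depth less than $j+\lambda$. Let $a'_\nu$ and $a''_\nu$ be the sums of $a_\mu$ over the window and over the rest of the subtree, respectively. Obtain $f^\circ_\nu$ from $f_\nu$ by setting the surcharges in the window to zero. Then $\E\|f_\nu-f^\circ_\nu\|\le a'_\nu$.

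Each entry of $f^\circ_\nu$ is a function of independent surcharges $\varphi$ of norm at most $2t_{j+\lambda}$. It changes by at most $\|\varphi\|$ when $\varphi$ is set to zero. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}, its variance is at most the sum of the expected squares of these changes, hence at most $2t_{j+\lambda}a''_\nu$. There are at most $K$ entries, so
\[
\E\|f_\nu-\E f_\nu\|\le2a'_\nu+\sqrt{2Kt_{j+\lambda}a''_\nu}\,.
\]
By the Cauchy--Schwarz inequality, the square roots at depth $j$ add up to at most
\[
\sqrt{8\cdot2^j\cdot2Kt_{j+\lambda}\cdot12W}=W\sqrt{192K2^{-\lambda}/\delta}\le14\zeta W .
\]
Over all depths this is at most $14\delta W$. Finally, for a given offset the windows are disjoint, and each node lies in a window for at most $\lambda=\delta\ell$ of the $\ell$ offsets. So for some offset $\sum_\nu a'_\nu\le12\delta W$.
\end{proof}

\subsection*{The algorithm}

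A positive value of $L(S)$ lies between the least positive number $2\pi_id(v_0,i)$ and $2\sum_{i\in N}d(v_0,i)$. We can thus list polynomially many powers of two so that, for every $S$ with $L(S)>0$, one of them satisfies \eqref{eq:W}. Call this list $\mathcal W$.

\begin{algorithm}[ht]
\caption{\textsc{PPTPTreewidth}$(H,N,c,\varepsilon)$}
\begin{algorithmic}[1]
\State record $S=\{i\in N:d(v_0,i)=0\}$ with estimate $\widetilde L=0$
\For{$W\in\mathcal W$ \textbf{and} $j_0=0,\dots,\ell-1$}
\State find a plan maximizing $R(S)-c\widetilde L$, and record $S$ with $\widetilde L$
\EndFor
\State \Return the recorded set with the largest $R(S)-c\widetilde L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tw}
Fix $k$ and $\varepsilon\in(0,1]$. On graphs of treewidth at most $k$, algorithm \textsc{PPTPTreewidth} runs in deterministic polynomial time and returns a set $\hat S$ with
\[
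G(\hat S,c)\ge PPTP(N,(1+\varepsilon)c).
\]
In particular, the loss of $\hat S$ is at most $1+\varepsilon$ times the minimum loss.
\end{theorem}

\begin{proof}
The running time follows from Proposition \ref{prop:dp}. Let $S$ be any set with $L(S)>0$. By Propositions \ref{prop:anchors}, \ref{prop:route} and \ref{prop:sketch}, for some $W\in\mathcal W$ satisfying \eqref{eq:W} and some offset, $S$ has a plan with
\[
\widetilde L\le(1+\varepsilon/2)L(S)+O(\delta W).
\]
Since $W<200L(S)/\varepsilon$, this is at most $(1+\varepsilon)L(S)$ when $\delta$ is a sufficiently small multiple of $\varepsilon^2$. Every recorded estimate is an upper bound on the true expected length, so
\[
G(\hat S,c)\ge R(S)-(1+\varepsilon)cL(S).
\]
If $L(S)=0$, the first recorded set gives the same inequality. Maximizing over $S$ proves the first claim. Subtracting both sides from $R(N)$ proves the second.
\end{proof}

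\section{Extension to planar graphs}\label{sec:planar}

We use four known polynomial time algorithms.
\begin{enumerate}
\item[(a)] One can find $N_0\subseteq N$ minimizing $\tau(N_0)+R(N\setminus N_0)$ within a factor $2$ \cite{GW95}.
\item[(b)] Given vertex rewards and a budget, one can find a walk from $v_0$ within the budget that collects at least $1/a$ of the largest possible reward, for an absolute constant $a$ \cite{BCKLMM07}.
\item[(c)] Given a planar graph, terminals and a fixed $\beta>0$, one can find a connected subgraph preserving all distances between terminals within a factor $1+\beta$. Its length is $O_\beta(1)$ times that of a minimum Steiner tree on the terminals \cite{K06}.
\item[(d)] Given a planar graph and an integer $s$, one can find a set of edges, with at most $1/s$ of the total length, whose contraction leaves treewidth $O(s)$ \cite{K08}.
\end{enumerate}

\begin{theorem}\label{thm:planar}
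Fix $\varepsilon>0$ and $\pi_0>0$. If $H$ is planar and all probabilities are at least $\pi_0$, a set whose loss is at most $1+\varepsilon$ times the minimum can be found in polynomial time.
\end{theorem}

\begin{proof}
By scaling the lengths, assume $c=1$. Let $S^*$ have minimum loss $\mathit{OPT}$, and let $\beta>0$ be a small constant. Apply (a) and put $\Gamma=\tau(N_0)+R(N\setminus N_0)$. The loss of $N_0$ is at most $\Gamma$, so Proposition \ref{prop:nn} gives
\[
\mathit{OPT}\le\Gamma\le6\,\mathit{OPT}/\pi_0,\qquad \tau(S^*)\le3\Gamma/\pi_0 .
\]

Start from $N'=N_0$ and repeat the following $\lceil a/\beta\rceil$ times. Apply (b) with budget $3\Gamma/\pi_0$ and rewards $\pi_ip_i$ on $N\setminus N'$, and add the visited customers to $N'$. Each round collects at least $1/a$ of the final value of $R(S^*\setminus N')$, and all rounds together collect at most $\Gamma$. Thus $R(S^*\setminus N')\le\beta\Gamma$, while $\tau(N')=O(\Gamma)$, with a constant depending on $\beta$ and $\pi_0$.

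Apply (c) to the terminals $N'\cup\{v_0\}$. Then apply (d) with a constant $s$ so large that the contracted edges have length at most $\beta\Gamma$. The result has bounded treewidth, also after each customer of $N'$ is given its own pendant edge of length zero. Let $L'$ be the expected length in this graph. For $S\subseteq N'$,
\[
L(S)-2\beta\Gamma\le L'(S)\le(1+\beta)L(S),
\]
because a tour of the contracted graph lifts to $H$ by adding at most two copies of each contracted edge.

Apply Theorem \ref{thm:tw} there with accuracy $\beta$, and compare its output with $S^*\cap N'$. The loss of the output in the original instance is at most
\[
R(N\setminus S^*)+(1+\beta)^2L(S^*)+3\beta\Gamma\le\big((1+\beta)^2+18\beta/\pi_0\big)\mathit{OPT}.
\]
For small enough $\beta$, this is at most $(1+\varepsilon)\mathit{OPT}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Unless P${}={}$NP, the cacti are exactly the road maps on which PPTP is polynomial. Approximation schemes reach much further, to all graphs of bounded treewidth and, for probabilities bounded away from zero, to planar graphs. The hard instances of Proposition \ref{prop:theta} belong to both classes, so neither scheme can be fully polynomial unless P${}={}$NP.

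The degrees of our polynomials are large, and the schemes are of theoretical interest only. We leave open whether the bound $\pi_0$ can be removed on planar graphs. Another question concerns the variant in which the visiting order is also fixed a priori. It coincides with PPTP on outerplanar graphs, but our other results do not cover it.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:anchors}]
Write $L=L(S)$ and $A=S\cap X$. Let $F$ contain $v_0$ and each $i\in S$ with probability $\beta\pi_i$, independently of everything else. By monotonicity, $\E\tau(F)\le L$. Proposition \ref{prop:nn}, for the probabilities $\beta\pi_i$, gives $\beta\sum_{i\in S}\pi_i\E d(i,F)\le L$. Adding round trips to a tour on $A$ gives $\E\tau(F\cup A)\le L+2\beta\sum_{i\in S}\pi_ir_i\le(1+2\beta)L$. Hence
\[
\frac{\E[\tau(F\cup A)\mid F]-L}{\beta}+\beta\Big(2\tau(F)+\sum_{i\in S}\pi_id(i,F)\Big)
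\]
has expectation at most $5L$. Both summands are nonnegative, so for some $F$ both are at most $5L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:outer}]
Order the vertices by first appearance around the outer face, starting at $v_0$. If $u,u',i,v$ are in cyclic order, shortest $u$--$i$ and $u'$--$v$ paths meet. This gives Kalmanson's inequality \cite{K75}
\[
d(u,i)+d(u',v)\ge d(u',i)+d(u,v),
\]
which also holds when $u=v$. So the detour $d(u,i)+d(i,v)-d(u,v)$ does not increase when $u$, or symmetrically $v$, moves toward $i$.

Removing $i$ from any tour therefore saves at least the detour between its cyclic neighbors. By induction, the cyclic order is a shortest tour for every subset. The marginal length of $i$ equals that detour and does not increase as the set grows. So $\tau$ is submodular, as shown in \cite{HP95}, and hence so is $L$. Placing $v_0$, with probability $1$, at both ends of the order gives Jaillet's formula \cite{J88}
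\[
L(S)=\sum_{i<j}d(i,j)\,\pi_i\pi_j\prod_{i<r<j}(1-\pi_r),
\]
with indices in $S$ and the two copies of $v_0$. Thus $-G(\cdot,c)$ is submodular and computable in polynomial time, so it can be minimized in polynomial time \cite{S00}.

Let $S$ and $S'$ be optimal at costs $c<c'$, and put $x=L(S\cup S')-L(S)\ge0$. Optimality and submodularity give
\[
cx\ge R(S'\setminus S)\ge c'\big(L(S')-L(S\cap S')\big)\ge c'x .
\]
Hence $x=0$ and $S'\subseteq S$. So the convex function $PPTP(N,\cdot)$ has at most $|N|+1$ linear pieces. The first belongs to $N$, and the last to the customers at distance zero from $v_0$. All pieces are found with $O(|N|)$ optimizations, by solving repeatedly at the intersection of two consecutive known lines \cite{ES76}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regions}]
Let $\mathcal T$ be the subtree defining $C$. A vertex of $\partial C$ other than $v_0$ occurs both inside and outside $\mathcal T$. So it lies in one of the at most two adjacent outside bags.

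Assign the weight of each vertex of $C$ to one bag containing it, and delete a weighted centroid of $\mathcal T$. At most three subtrees remain, each with at most half the weight. At most one of them has three leaving edges. If there is one, delete also the median of the inner ends of these edges. This leaves at most five subtrees, each with at most two leaving edges. Let $B$ consist of the vertices of $C$ in the deleted bags. Every other vertex of $C$ occurs in exactly one remaining subtree, and vertices of different subtrees share no bag.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}]
Let $Y_\nu$ be the union of the multigraphs chosen in the subtree of $\nu$, and let $\sigma_\nu$ be the signature computed at $\nu$. For a valid choice, sums and restrictions preserve three properties: the odd set of $\sigma_\nu$ is that of $Y_\nu$, each part lies in one component of $Y_\nu$, and each component contains a part. The final restriction to $\{v_0\}$ shows that $Y_\rt$ is connected and has at most one odd vertex, hence none.

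Conversely, assume the subtree condition, and let $Y_\rt$ be connected with even degrees. We show by induction that $\sigma_\nu$ is defined and equals the restriction to $U_\nu$ of the signature of $Y_\nu$. Let $\mu$ be a child of $\nu$. Every vertex of $Y_\mu$ that lies in $U_{\nu'}$, for some $\nu'$ outside the subtree of $\mu$, lies in $U_\mu\cap U_\nu$. The wiring multigraph of the root is nonempty. So $U_\mu\cap U_\nu$ meets all components of $Y_\mu$ and contains all its odd vertices, and $\sigma_\mu|U_\nu$ is defined. The multigraphs combined at $\nu$ share only vertices of $U_\nu$, which completes the induction. The last restriction is defined because $v_0\in Z_\rt$.
\end{proof}

\end{document}
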